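# HOW MANY CENTROIDS CAN A LARGER NEIGHBORHOOD SAVE IN NEAREST NEIGHBOR CLASSIFICATION?

Claude

*Autonomous unpublished manuscript*

The CCNN classifier of Dao et al. selects centroids with a linear program in which each training point is tested against its T nearest points of the opposite class, and must have a centroid of its own class within that range. We ask how many centroids can be saved by raising T. For two classes in a fixed normed space of dimension at least three, and any fixed T ≥ 2, the factor saved over T = 1 is bounded if and only if the unit ball is a polytope. In that case the worst-case saving and the integrality gap are both Θ(T). Otherwise T = 2 already saves a factor linear in the number n of points. In the plane, the Minkowski distances with bounded saving are exactly L₁, L₂ and L∞. The division is also computational. In fixed dimension at least nine, and unless P = NP, the best polynomial time approximation factor is Θ(T) under L₁ and L∞, while under Lₚ with rational 1 < p < ∞ no factor $2^{\log^{1-\varepsilon}n}$ is possible, even for T = 2.

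## 1. INTRODUCTION

A centroid based nearest neighbor classifier stores a subset of the training set, the centroids, and labels a query by the closest of them. The Combinatorial Centroid Selection (CCS) problem, also called Minimum Consistent Subset, asks for the fewest centroids that classify the whole training set correctly [3, 11, 14].

**Fixed size neighborhoods.** Call two training points *friends* if they are in the same class and *enemies* otherwise. The integer program for CCS has quadratically many constraints. To classify small molecules, Dao et al. [3] keep only the constraints for the T nearest enemies of each point, and require a friendly centroid no farther away than the T-th. They solve the linear relaxation with T = 19, and report that larger values hardly change the number of centroids.

Write $\mathrm{OPT}_T$ and $\mathrm{LP}_T$ for the integer and fractional optima of this program. For T = 1 the integer solutions are, apart from the treatment of ties, the selective subsets of Ritter et al. [12]. As T grows, the problem approaches CCS. It is natural to ask how large the saving $\mathrm{OPT}_1/\mathrm{OPT}_T$ can be, and whether an efficient algorithm can collect it. We have not found these questions in the literature.

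**Known guarantees.** Wilfong [14] proved NP-hardness results for consistent and selective subsets. Gottlieb et al. [10] bound the number of centroids in terms of margin and doubling dimension, and reduce Label Cover to CCS with unrestricted neighborhoods. The closest work is that of Flores-Velazco and Mount. They introduce a greedy method, RSS, and bound its output by the number of distinct nearest enemies [7]. They also compare it with $\mathrm{OPT}_1$ in doubling spaces, with sharper bounds in Euclidean space [8]. We use their algorithm and claim nothing new for T = 1.

**Our contributions.** A norm is *polyhedral* if its unit ball is a polytope. For each polyhedral norm, and for the Euclidean plane, we show that RSS picks $O(T)\cdot\mathrm{LP}_T$ centroids, simultaneously for all T. For every other norm in dimension at least three, and every other $L_p$ plane, we construct training sets with $\mathrm{OPT}_2=2$ and $\mathrm{OPT}_1\ge n/2$.

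Such examples need a large *spread* Δ, the ratio of the largest distance to the smallest. In every fixed norm the saving is $O(T\log\Delta/\log\log\Delta)$. This is tight for T = 2 under $L_p$ with $1<p<\infty$ in dimension at least three.

Table 1 summarizes these results for Minkowski distances, together with our bounds on the integrality gap and on approximation. Throughout, constants may depend on the norm and its dimension d.

*Table 1. Worst cases for fixed T ≥ 2 and large n. Lower bounds in the last column assume P ≠ NP.*

| Distance | $\mathrm{OPT}_1/\mathrm{OPT}_T$ | $\mathrm{OPT}_T/\mathrm{LP}_T$ | Approximation factor |
|---|---|---|---|
| $L_1$, $L_\infty$, $d\ge2$ | Θ(T) | Θ(T) | O(T); Ω(T) if $d\ge4$, resp. $d\ge8$ |
| $L_2$, $d=2$ | Θ(T) | Θ(T) | O(T) |
| other $L_p$, $d=2$ | Θ(n) | open | open |
| $1<p<\infty$, $d\ge3$ | Θ(n) | Θ(n) | above $2^{\log^{1-\varepsilon}n}$ if $d\ge9$, p rational |

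## 2. Methods

The training set P consists of n distinct points of $(\mathbb R^d,\|\cdot\|)$ in two classes, red and blue, each with at least T points. Let $f(x,t)$ be the t-th nearest enemy of x, and $r_t(x)$ its distance from x. Let $N_t(x)$ be the set of friends of x, including x, at distance at most $r_t(x)$. With $\delta(A)=\sum_{x\in A}\delta(x)$, the program of [3] is

$$
\begin{aligned}
\text{minimize}\quad&\delta(P)\\
\text{s.t.}\quad&\delta(N_t(x))\ge\delta(f(x,t))&&x\in P,\ t\le T\\
&\delta(N_T(x))\ge1&&x\in P\\
&0\le\delta(x)\le1&&x\in P.
\end{aligned}\tag{1}
$$

A set of centroids is *T-feasible* if its indicator satisfies (1). Equivalently, it meets every $N_T(x)$, and every point has a friend among its nearest centroids. Hence $\mathrm{LP}_T\le\mathrm{OPT}_T\le\dots\le\mathrm{OPT}_1$.

**A greedy solution.** Scan the points by nondecreasing $r_T$, and pick x if $N_T(x)$ contains no point picked so far. Call the result $G_T$. It meets every $N_T(x)$. The set $G_1$ is the output of RSS under our tie convention. It is T-feasible for every T and is computed in $O(n^2)$ time.

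By comparing volumes, there are at most $(1+2/\theta)^d$ unit vectors with pairwise distances at least θ. The first lemma is the angular argument behind the Besicovitch covering theorem [9], also used in [7].

**Lemma 2.1.** *For any $z\in\mathbb R^d$, at most $3^d$ points $x\in G_T$ of each class satisfy $\|x-z\|\le r_T(x)$. Consequently $|G_T|\le3^d\,\mathrm{LP}_T$.*

*Proof.* Take z = 0. Distinct friends $x,y\in G_T$ satisfy $\|x-y\|>\max\{r_T(x),r_T(y)\}$. Suppose both are counted and $\|x\|\le\|y\|$. Then $\|x-y\|>\|y\|$, so $x\ne0$ and

$$\|y\|<\|x-y\|\le\|x\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|+\|y\|-\|x\|.$$

The two directions are thus more than 1 apart, which gives the first claim. For any feasible δ it follows that $|G_T|\le\sum_{x\in G_T}\delta(N_T(x))\le3^d\delta(P)$. □

**Comparing the two greedy sets.** For $y\in P$, let $o(y)$ be a nearest point of $G_T$. Put $\rho(y)=\|y-o(y)\|$ and $e(y)=f(y,1)$. When $\rho(y)>0$, put $u(y)=(y-o(y))/\rho(y)$.

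Call a set $Q\subseteq G_1$ of friends *quiet* if $\|x-e(x)\|<\rho(x)$ for all $x\in Q$, and all distinct $x,x'\in Q$ satisfy

- (Q1) $\|x-e(x)\|<\|x-x'\|$,
- (Q2) $\|x-e(x')\|\ge\rho(x)$,
- (Q3) $\|e(x)-x'\|\ge\rho(e(x))$,
- (Q4) $\|u(x)-u(x')\|\le0.01$.

By (Q2) and (Q1), such points also satisfy

$$\rho(x)\le\|x-x'\|+\|x'-e(x')\|<2\|x-x'\|.\tag{2}$$

**Lemma 2.2.** *Apart from at most $2\cdot3^d|G_T|$ points, $G_1$ is a union of O(T) quiet sets.*

*Proof.* Discard the points with $\rho(x)\le r_1(x)$. Lemma 2.1, applied to $G_1$ and each $z\in G_T$, bounds their number. The remaining points of one class satisfy (Q1) by construction.

Draw an arc from x to x′ when (Q2) or (Q3) fails. Since $\rho(y)\le r_T(y)$, each $y\in P$ has fewer than T enemies at distance less than $\rho(y)$. By Lemma 2.1, each enemy equals $e(x')$ for at most $3^d$ points x′. So all out-degrees are at most $D=(3^d+1)(T-1)$.

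Every subgraph therefore has a vertex of degree at most 2D, and the graph splits into 2D + 1 independent sets. Split each of them into O(1) parts according to $u(x)$ to obtain (Q4). □

**Lemma 2.3.** *Suppose m points of a quiet set have the same $o(x)$.*

*(a) If the unit ball is a polytope with F facets, then $m\le2^F$.*

*(b) In any norm, if P has spread at most Δ, where Δ ≥ 16, then $m=O(\log\Delta/\log\log\Delta)$.*

*Proof.* Put the common point $o(x)$ at the origin. Write the points as $x_i=\rho_iu_i$ with $\rho_1\le\dots\le\rho_m$. Let $e_i=e(x_i)$ and $h_i=\rho_i-\|x_i-e_i\|>0$. For i < j, (Q4) gives $\|x_j-x_i\|\le\rho_j-0.99\rho_i$. So (Q1) and (2) give

$$h_j>0.99\rho_i,\qquad\rho_j>1.98\rho_i.\tag{3}$$

(a) The norm is the maximum of F linear functionals. For i < j, (Q2) lets us choose one of them, $g_{ij}$, with $g_{ij}(x_j-e_i)\ge\rho_j$.

Suppose $g_{ij}=g_{jk}=g$ for some i < j < k. Put $s_l=\rho_l-g(x_l)\ge0$. The choice of g and the inequality $g(x_i-e_i)\le\rho_i-h_i$ give

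$$s_j\le-g(e_i)\le s_i-h_i.$$

In the same way $0\le s_k\le s_j-h_j$. Hence $s_i>s_j\ge h_j>0.99\rho_i$. By (Q4),

$$s_j/\rho_j\ge s_i/\rho_i-0.01>0.98\,s_i/\rho_i.$$

Together with (3) this gives $s_j>s_i$, a contradiction.

We finish with the usual count for coloring shift graphs. For j < k, the functional $g_{jk}$ belongs to $\{g_{ik}:i<k\}$ but not to $\{g_{ij}:i<j\}$. These m sets are therefore distinct, and $m\le2^F$.

(b) For $2\le j<k$, (Q2) gives

$$\rho_k\le\|x_k-e_j\|\le(\rho_k-\rho_j)+\rho_j\|u_k-u_j\|+(\rho_j-h_j).$$

Thus $\|u_k-u_j\|\ge h_j/\rho_j>\rho_{j-1}/(2\rho_j)$.

Assume m ≥ 2 and let $\ell=(m-1)/2$. The ratios $\rho_j/\rho_{j-1}$ are at least 1 and have product at most Δ. So at least ℓ of them are at most $K=\Delta^{1/\ell}$. The corresponding $u_j$ are more than $1/(2K)$ apart, whence $\ell\le(5K)^d$. This says $\ell\log(\ell/5^d)\le d\log\Delta$, which gives the bound. □

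**The Euclidean plane.** So far (Q3) has not been used. It records that the enemies need centroids too, and in the Euclidean plane this is decisive.

**Lemma 2.4.** *In the Euclidean plane every quiet set Q has $O(|G_T|)$ points.*

*Proof.* Take a randomly shifted dyadic grid, as in [2]. For $x\in Q$, let $C(x)$ be the square containing x whose side lies in $[24\rho(x),48\rho(x))$. With probability at least 9/16 it contains the closed disc of radius $3\rho(x)$ about x. Fix a shift for which this holds for at least half of Q, and keep only those points.

The set $A(x)=G_T\cap C(x)$ contains $o(x)$. It also contains $o(e(x))$, because $\rho(e(x))\le2\rho(x)$. The sets $A(x)$ are pairwise nested or disjoint, so there are fewer than $2|G_T|$ distinct ones. It suffices to show that only O(1) points share one set A.

Let $x_*$ have the least ρ among these points. Put the origin at $o(x_*)$, and let $a=68\rho(x_*)$. All of A lies within distance a of the origin. So each x in the group satisfies

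$$\rho(x)\ge\|x\|-a,\qquad\rho(e(x))\ge\|e(x)\|-a,\qquad a/68\le\|x\|\le68\rho(x).$$

By (2), each annulus $R\le\|x\|\le2R$ holds O(1) points of the group. If the group is larger than a suitable absolute constant, it therefore contains points $x_i=R_iv_i$, $0\le i\le5$, with

$$\|v_i\|=1,\qquad R_0\ge1000a,\qquad R_{i+1}\ge2R_i.$$

Since $\|v_i-u(x_i)\|\le2a/R_i$, the $v_i$ are within 0.02 of each other. Let $e_j=e(x_j)$ and $h_j=R_j-\|x_j-e_j\|$. As in (3), $h_j\ge0.98R_{j-1}\ge980a$ for j ≥ 1.

For $1\le j<k$ and $0\le R\le R_k$, (Q2) and the triangle inequality give

$$\|Rv_k-e_j\|\ge R-a.\tag{4}$$

Taking $R=R_j$ yields

$$R_j\|v_k-v_j\|\ge h_j-a\ge2a.\tag{5}$$

In particular $v_1,\dots,v_5$ are distinct. Five distinct numbers contain a monotone subsequence of length three [6]. So there are $1\le i<j<k\le5$ and orthonormal coordinates in which

$$v_i=(\cos\alpha,\sin\alpha),\quad v_j=(1,0),\quad v_k=(\cos\beta,-\sin\beta),\qquad0<\alpha,\beta<0.03.$$

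Write $e_j=(s,t)$. From $\|x_j-e_j\|=R_j-h_j$ we get $s\ge h_j$ and $\|e_j\|^2\le2R_js$. Squaring (4) with $R=2R_j$ then gives

$$s\cos\beta-t\sin\beta\le s/2+a.$$

As $s\ge980a$, this forces t > 0.

Next, (Q3) gives $\|e_j-x_i\|\ge\|e_j\|-a>0$. Squaring, and using $\|e_j\|\le s+t$,

$$2R_i(s\cos\alpha+t\sin\alpha)\le R_i^2+2a(s+t).$$

By (5) for the pair i, j, we have $R_i\sin\alpha\ge a$. Hence $2s(R_i\cos\alpha-a)\le R_i^2$. This is impossible, since $s\ge0.98R_i$ and $R_i\cos\alpha-a\ge0.99R_i$. □

**Theorem 2.5.** *For a fixed polyhedral norm, and for the Euclidean plane,*

$$\mathrm{OPT}_T\le\mathrm{OPT}_1\le|G_1|\le O(T)\cdot\mathrm{LP}_T.$$

*For any fixed norm and spread at most Δ, where Δ ≥ 16, the same holds with $O(T\log\Delta/\log\log\Delta)$ in place of O(T).*

*Proof.* Lemmas 2.3 and 2.4 bound each quiet set by $O(|G_T|)$ in the first case, and by $O(|G_T|\log\Delta/\log\log\Delta)$ in the second. Apply Lemmas 2.2 and 2.1. □

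## 3. Data Sets

We now construct worst-case training sets, beginning with two that show the factor T is needed.

**Lemma 3.1.** *Let T ≥ 2 and d ≥ 2, and let the norm be polyhedral or Euclidean. Each of the ratios $\mathrm{OPT}_1/\mathrm{OPT}_T$ and $\mathrm{OPT}_T/\mathrm{LP}_T$ is at least T − 1 on some training set.*

*Proof.* Let c be a unit vector, interior to a facet in the polyhedral case, and let g be its supporting functional. Near the origin, $\|z+c\|-\|z-c\|$ has the sign of $g(z)$. Take c, −c, and T − 1 very close pairs that straddle $\ker g$ at distinct places near the origin. Label all points by the sign of g. Each class has exactly T points, so $\{c,-c\}$ is T-feasible. A 1-feasible set contains both points of every pair.

For the second ratio, take n ≥ 2T equally spaced collinear points with alternating classes. Each centroid forces its neighbors to be centroids, so $\mathrm{OPT}_T=n$. Each $N_T(x)$ has at least T − 1 points, so the constant $\delta=1/(T-1)$ satisfies (1). □

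**Points at separated scales.** A vector $w\ne0$ is *smooth* if the norm is differentiable at w. We then write $[w,\cdot]$ for the gradient. It has dual norm one, $[w,w]=\|w\|$, and $[-w,\cdot]=-[w,\cdot]$. Smooth vectors are dense, and the gradient is continuous on them [13, Theorem 25.5]. Under $L_p$ with $1<p<\infty$,

$$[w,v]=\|w\|^{1-p}\sum_k\operatorname{sgn}(w_k)|w_k|^{p-1}v_k.$$

Given points $x_j=R_jw_j$ with $R_j>0$, we say that $x_j$ *sees* $x_i$ if i < j and $[w_j,w_i]>0$.

**Lemma 3.2.** *Let $w_1,\dots,w_n$ be smooth, with $[w_j,w_i]\ne0$ for i < j. The scales $R_j$ can be chosen so that:*

*(a) the points nearest to $x_j$ are those it sees, in decreasing order of index and without ties, and all other points are strictly farther;*

*(b) distances from $x_1$ strictly increase with the index.*

*Under $L_p$ with $1<p<\infty$, if $\|w_j\|=\Theta(1)$ and $|[w_j,w_i]|\ge n^{-O(1)}$ for i < j, one may take $R_j=K^j$ with $K=n^{O(1)}$.*

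*Proof.* For i < j, the quantity $\gamma_{ji}=\|x_j\|-\|x_j-x_i\|$ tends to $R_i[w_j,w_i]$ as $R_j\to\infty$. Choose the $R_j$ in turn, so large that for all i < j and all k > j,

$$\frac{\gamma_{ji}}{R_i[w_j,w_i]}>\frac12,\qquad\|x_j\|>3\|x_i\|,\qquad R_j\,|[w_k,w_j]|>2\|x_i\|.$$

The other points at distance less than $\|x_j\|$ from $x_j$ are then exactly those it sees. If it sees $x_i$ and i′ < i, then $\gamma_{ji}>\|x_{i'}\|\ge\gamma_{ji'}$. This proves (a). Part (b) follows from the growth of the norms.

Under $L_p$ the gradient is Hölder continuous away from the origin, with exponent $\theta=\min\{1,p-1\}$. So $R_j=K^j$ gives $\gamma_{ji}=K^i([w_j,w_i]+O(K^{-\theta}))$, and a polynomial K satisfies all three conditions. □

We repeatedly use one consequence: *if x sees a friend z and at most one enemy, then $z\in N_t(x)$ for every t ≥ 2.*

**Ladders.** A *ladder* is a sequence of pairs $(v_1,u_1),\dots,(v_m,u_m)$ of smooth vectors such that

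$$[u_i,v_i]>0\ \text{ for all } i,\qquad[u_j,v_i]<0\ \text{ and }\ [v_j,u_i]<0\ \text{ for }i<j.$$

**Lemma 3.3.** *Arbitrarily long ladders exist in every non-polyhedral norm with d ≥ 3, and in the $L_p$ plane for $p\notin\{1,2,\infty\}$.*

*Proof.* First let d ≥ 3. Since $[u,x]\ge\|u\|-\|x-u\|$, every dense set E of smooth vectors satisfies $\|x\|=\sup_{u\in E}[u,x]$. The gradients on any such E thus form an infinite set. Also, the dual ball is the convex hull of the closure of the set of gradients. Below, N is large in terms of the desired length m and the norm.

*Case 1: no finite union of two-dimensional subspaces contains all gradients.*

We can then pick arbitrarily many gradients with every three linearly independent. Take generic vectors $b_1,b_2,b_3$, and change signs so that each chosen gradient g has $g(b_3)>0$. No three of the planar points $(g(b_1),g(b_2))/g(b_3)$ are collinear. By the Erdős–Szekeres theorem [6], some N of them are in convex position. Let $u_1,\dots,u_N$ be the corresponding smooth vectors, in cyclic order.

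Any run of consecutive vertices can be cut off by a line. So for a < b there is a vector $v_{ab}$ such that $[u_i,v_{ab}]$ is positive for $a\le i\le b$ and negative otherwise. These conditions are open. We may therefore take $v_{ab}$ smooth, and then perturb the $u_i$ so that no $[v_{ab},u_i]$ vanishes.

Color each triple i < a < b by the sign of $[v_{ab},u_i]$. By Ramsey's theorem, this sign is constant on some 2m + 2 indices, which we renumber from 1.

- If it is negative, the pairs $(v_{2i-1,2i},\,u_{2i})$, $1\le i\le m$, form a ladder.
- If it is positive, the pairs $(-v_{i+1,2m+2},\,u_i)$, $1\le i\le m$, form a ladder.

*Case 2: all gradients lie in two-dimensional subspaces $V_1,\dots,V_s$.*

Then so do all extreme points of the dual ball. As d ≥ 3, there is a unit vector $w_l$ on which $V_l$ vanishes. Let $\Phi_l$ be the face of the dual ball defined by $g(w_l)=1$. Each $V_k$ meets this hyperplane in at most a line, so it contains at most two extreme points of $\Phi_l$. Thus $\Phi_l$ is a polytope.

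Let E be the dense set of smooth vectors on which no vertex of any $\Phi_l$ vanishes. Some $V_l$ contains infinitely many gradients of vectors in E. We drop the index l.

Choose $u_1,\dots,u_N\in E$ with pairwise non-proportional gradients in V, and take generic vectors b, c. After changing signs and reordering, $[u_i,b]>0$ and the ratios $[u_i,c]/[u_i,b]$ strictly increase. For each a, consider the open set of vectors y such that $[u_i,y]$ is positive for i ≤ a and negative for i > a. It is nonempty, since it contains $\lambda b-c$ for a suitable λ. Pick $y_a$ in it so that $g\mapsto g(y_a)$ has a unique maximizer $g_a$ on Φ. This maximizer is a vertex.

Now take a smooth vector $v_a=w+\eta y$ with η > 0 small and y close to $y_a$. Then $[u_i,v_a]=\eta[u_i,y]$ has the signs just described.

The gradient g′ at $v_a$ satisfies $g'(v_a)\ge g_a(v_a)$ and $g'(w)\le g_a(w)$, hence $g'(y)\ge g_a(y)$. As $\eta\to0$ and $y\to y_a$, every limit point of g′ lies in Φ and maximizes the value at $y_a$. So $g'\to g_a$, and we may assume that $[v_a,u_i]$ has the sign of $g_a(u_i)$ for all i.

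Keep m + 1 indices a that have the same vertex $g_a=g$ and the same sign of $g(u_a)$. Renumber them $0,\dots,m$.

- If the sign is negative, the pairs $(v_i,u_i)$ form a ladder.
- If it is positive, the pairs $(-v_{i-1},u_i)$, taken in the order $i=m,\dots,1$, form a ladder.

*The $L_p$ plane.* Let $u=(1,2)$ and $v=\pm(2^{p-1},-1)$. Then $[u,v]=0$, while $[v,u]$ is a nonzero multiple of $2^{(p-1)^2}-2\ne0$. Choose the sign so that $[v,u]<0$.

Take $u_1,\dots,u_m$ close to u in distinct directions. The numbers $\lambda_i=[u_i,v]/[u_i,u]$ are small and distinct, and we order them decreasingly. Let $v_i=v-\lambda_i'u$ with $\lambda_i'$ slightly below $\lambda_i$. Then $[u_j,v_i]$ has the sign of $\lambda_j-\lambda_i'$, and every $[v_j,u_i]$ is negative by continuity. □

**Theorem 3.4.** *Let the norm be non-polyhedral with d ≥ 3, or $L_p$ with d = 2 and $p\notin\{1,2,\infty\}$. For every even n ≥ 4 there is a training set of size n with $\mathrm{OPT}_2=2$ and $\mathrm{OPT}_1\ge n/2$.*

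*Proof.* Normalize the vectors of a long ladder. By the pigeonhole principle, pass to n/2 pairs in which the $u_i$ are at distance less than 1 from each other, and likewise the $v_i$. Then all $[u_j,u_i]$ and $[v_j,v_i]$ are positive.

Apply Lemma 3.2 in the order $v_1,u_1,v_2,u_2,\dots$, coloring the v's red and the u's blue. Each point sees all earlier friends. Red points see no enemy, and each blue point sees one enemy, its immediate predecessor. The first two points therefore form a 2-feasible set.

On the other hand, the unique nearest neighbor of a blue point x is an enemy. So $N_1(x)=\{x\}$, and every 1-feasible set contains all blue points. □

Theorems 2.5 and 3.4 give the characterization of polyhedral norms for d ≥ 3, and the classification of the $L_p$ planes.

**A linear integrality gap.** For Minkowski distances in three dimensions we can prescribe more of the sign pattern.

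**Lemma 3.5.** *Let $1<p<\infty$. For every N there are $w_1,\dots,w_N\in\mathbb R^3$, of $L_p$ norm Θ(1), such that $[w_j,w_i]$ is positive if $i\equiv j\pmod2$ or $|i-j|=1$, and negative otherwise. All these numbers have absolute value $\Omega(N^{-2})$.*

*Proof.* Let

$$H(s,t)=s^{1-1/p}t^{1/p}+(1-s)^{1-1/p}(1-t)^{1/p},\qquad\kappa=2(p-1)/p^2.$$

Then $H(s,s)=1$, $\partial_tH(s,s)=0$ and $\partial_t^2H(\frac12,\frac12)=-2\kappa$. So there is a constant $0<c<1/4$ such that

$$\tfrac12\kappa(s-t)^2\le1-H(s,t)\le2\kappa(s-t)^2\qquad\text{for }s,t\in[\tfrac12,\tfrac12+c].$$

Put $h=c/N$, $s_i=\frac12+ih$, $\tau=1-3\kappa h^2$ and

$$w_i=\big(s_i^{1/p},\ (1-s_i)^{1/p},\ (-1)^i\tau^{1/p}\big).$$

Then $\|w_j\|^{p-1}[w_j,w_i]=H(s_j,s_i)+(-1)^{i+j}\tau$. This is at least τ if i + j is even, at least $\kappa h^2$ if $|i-j|=1$, and at most $-\kappa h^2$ otherwise. □

**Theorem 3.6.** *Let the norm be $L_p$ with $1<p<\infty$ and d ≥ 3.*

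*(a) There are training sets of arbitrarily large spread Δ with $\mathrm{OPT}_1/\mathrm{OPT}_2=\Omega(\log\Delta/\log\log\Delta)$.*

*(b) For T ≥ 2 and even n ≥ 4T, there is a training set of size n with $\mathrm{LP}_T<7$ and $\mathrm{OPT}_T\ge n/4$.*

*Proof.* (a) The pairs $(w_{4i-3},w_{4i-2})$ form a ladder in which all $[u_j,u_i]$ and $[v_j,v_i]$ are already positive. Use it in the proof of Theorem 3.4, with scales $K^j$. The ratio is at least n/4 and the spread is $n^{O(n)}$.

(b) Let m = n/2. Take points $a_1,b_1,\dots,a_m,b_m$ in this order, the class of $a_s$ and $b_s$ being the parity of s. For odd s give them the vectors $w_s$ and $w_{s+2m}$, respectively. For even s exchange these two vectors. Apply Lemma 3.2.

Each point sees all earlier friends. The only enemy seen by $a_{s+1}$ is $b_s$, and the only enemy seen by $b_{s+1}$ is $a_s$. The constraints of these two points for t = 1 are therefore

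$$\delta(a_{s+1})\ge\delta(b_s),\qquad\delta(a_{s+1})+\delta(b_{s+1})\ge\delta(a_s).\tag{6}$$

By Lemma 3.2(b), $N_T(a_1)$ lies in the first T pairs. A T-feasible set meets one of these pairs, and by (6) it meets every later pair. Its size is at least $m-T\ge n/4$.

Now let $\lambda=(\sqrt5-1)/2$, so that $\lambda+\lambda^2=1$. Put $\delta(a_1)=\delta(b_1)=1$. For s ≥ 2 put $\delta(a_s)=\lambda^{s-2}$ and $\delta(b_s)=\lambda^{s-1}$. Then (6) holds. Every point either has weight one, or sees a friend of weight one and just one enemy, so the other constraints hold too. The total weight is less than $2+(1+\lambda)/(1-\lambda)<7$. □

## 4. Hardness Results

We now show that the contrast between Minkowski distances persists for all polynomial time algorithms. Both reductions make a choice expensive by letting one centroid force many others. This idea appears in the weight gadget of Gottlieb et al. [10].

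**Orders strictly between 1 and ∞.** The Minimum Monotone Satisfying Assignment problem asks for the least number μ of true variables that satisfies a given AND/OR circuit. Dinur and Safra [5] proved that, for every fixed ε > 0, approximating μ within $2^{\log^{1-\varepsilon}N}$ is NP-hard, where N is the size of the circuit.

**Theorem 4.1.** *Fix T ≥ 2, d ≥ 9, ε > 0 and a rational $1<p<\infty$. Under $L_p$, it is NP-hard to approximate $\mathrm{OPT}_T$ within $2^{\log^{1-\varepsilon}n}$.*

*Proof.* We may take d = 9 and assume that every gate has two inputs.

*Items and rules.* Create a red *item* for each gate and each variable, and a blue item for each wire. Add items $z_1,\dots,z_{2T}$ of alternating colors, starting with red, and call the output gate $z_{2T+1}$. Let M be the number of items so far. Give each variable M further blue items of its own.

A *rule* has a head item and a body of one or two items of the other color. A set of items is *closed* if, whenever it contains the head of a rule, it meets the body. The rules are:

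- $z_i\to\{z_{i+1}\}$ for $i\le2T$;
- an OR gate → its two input wires, as one rule;
- an AND gate → each of its input wires, as two rules;
- a wire → the gate or variable that feeds it;
- a variable → each of its own M items, as M rules.

The variables in a closed set containing $z_{2T+1}$ satisfy the circuit, so such a set has at least Mμ items. Conversely, an optimal assignment gives a closed set containing $z_1$ with at most $M(\mu+1)$ items.

Order the items so that $z_1,\dots,z_{2T+1}$ come first and each head precedes its body.

*The points.* Let there be m items and R rules. Each item will be a point. For each rule r let $y_{r,0}$ denote its head, and add *auxiliary* points $y_{r,1},\dots,y_{r,m}$, with colors alternating along this sequence. Place the auxiliary points $y_{r,l}$ after all items, sorted first by the *level* l and then by r.

The *guard* of a point is the one of $z_1,z_2$ that has its color. We arrange that:

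- an item sees exactly the earlier items of its color;
- an auxiliary point $y_{r,l}$ sees exactly $y_{r,l-1}$, its guard, the earlier auxiliary points of its color and, if l = 1, the body of r.

For this we use polynomials with few sign changes, as in [1]. Assign equally spaced numbers $t\in[1,2]$ to the items. The red items get the smaller numbers, ending with $z_1$. The blue items follow, starting with $z_2$, and the two wires entering a gate get adjacent numbers. An item receives the vector

$$\pm(0,0,0,1,t,\dots,t^5),$$

with the plus sign for blue. This gives the first requirement.

For an auxiliary point, we want a polynomial q that is positive at the blue items it should see and at the red items it should not see, and negative at the other items. Seeing only the guard requires one sign change. A head adds at most two, and a body adds at most two. So we can take $q(t)=\sum_{k=0}^5q_kt^k$ with leading coefficient ±1 and roots midway between consecutive item numbers. Its coefficients are O(1), and its values at the items have magnitude at least $(2m)^{-5}$.

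Put $\hat q_k=\operatorname{sgn}(q_k)|q_k|^{1/(p-1)}$. Give $y_{r,l}$ the vector $(w_{4mr+l+\sigma_r},\ \eta\hat q)$, where the w's come from Lemma 3.5 and $\sigma_r\in\{0,1\}$ makes the index even exactly for blue points.

The gradient at this vector, applied to an item, is a positive multiple of $\pm q(t)$. Between auxiliary points the last six coordinates contribute only $O(\eta^p)$. So an inverse polynomial η > 0 preserves the signs of Lemma 3.5, and the second requirement holds.

All relevant gradient values have at least inverse polynomial magnitude. By Hölder continuity we may round the vectors to O(log n) bits. Applying Lemma 3.2 with scales $K^j$ gives a training set computable in polynomial time.

*A closed set containing $z_1$ is T-feasible.* It contains both guards. Every other point x sees its guard and at most one enemy, so the set meets $N_T(x)$. An enemy centroid can be as close as the guard only if $x=y_{r,1}$ and that centroid is the head of r. In this case a body item is also chosen, and it is closer still by Lemma 3.2(a).

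*Every T-feasible set S has at least Mμ points.* For l ≥ 2, the nearest enemy of $y_{r,l}$ is $y_{r,l-1}$, and $N_1(y_{r,l})$ lies in the R positions following that enemy. So each chosen auxiliary point below level m is followed by another within R positions. If S contains a point of level 1, then $|S|\ge m\ge M\mu$.

Suppose it contains none. The nearest enemy of $y_{r,1}$ is the head of r, and $N_1(y_{r,1})$ consists of the body of r and points of level 1. Hence the items of S form a closed set. This set meets $N_T(z_1)=\{z_1,z_3,\dots,z_{2T-1}\}$, so it contains $z_{2T+1}$. Again $|S|\ge M\mu$.

Thus $M\mu\le\mathrm{OPT}_T\le2M\mu$. Since n is polynomial in the circuit size, the result of [5] with ε/2 completes the proof. □

**Orders 1 and ∞.** Dinur et al. [4] proved the following for every k ≥ 3 and ε > 0. It is NP-hard to distinguish k-uniform hypergraphs on N vertices whose minimum vertex cover has size $\tau\le(\frac1{k-1}+\varepsilon)N$ from those with $\tau\ge(1-\varepsilon)N$. In particular, for fixed T ≥ 3 it is NP-hard to distinguish $\tau\le N/T$ from $\tau\ge N/2$.

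**Theorem 4.2.** *There is an absolute constant c > 0 such that, for every fixed T ≥ 20, it is NP-hard to approximate $\mathrm{OPT}_T$ within cT under $L_1$ with d ≥ 4, and under $L_\infty$ with d ≥ 8.*

*Proof.* The map $x\mapsto(x_1\pm x_2\pm x_3\pm x_4)$ embeds four-dimensional $L_1$ isometrically in eight-dimensional $L_\infty$. So it suffices to treat $L_1$ with d = 4.

Number the edges of the hypergraph $1,\dots,E$. Let L = 10T, and let M be a sufficiently large polynomial in N and E. Take the following *sites* $(x,y,z)\in\mathbb Z^3$:

- for each vertex j, a *row* $(x,Lj,0)$, $0\le x<M$;
- for each edge i and vertex j in it, a *peg* $(Li,Lj,1)$;
- for each edge i, a *tooth* $(Li,y,2)$, $-L\le y<L(N+1)$;
- a *spine* $(x,L(N+1),2)$, $0\le x<NM$.

The class σ of a site is $(-1)^{x+y+z}$ on rows and pegs, and $-(-1)^{x+y+z}$ on the teeth and spine. A site s becomes the point $(s,\sigma/10)$. Adjacent sites are then enemies at distance 1.2, except that a peg and the tooth site above it are friends at distance 1. Other pairs of sites are at distance at least 2.

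Call a site *guarded* if y ≥ 0 and either $x\le L(E+1)$ or $\lfloor T/10\rfloor$ divides x. For each guarded site s, add two *guards* $(s,\pm1.5)$ of classes ±1. For large M, the guards, pegs and tooth sites number $O(NM/T)$ in total.

*Lower bound.* Let S be T-feasible. If S contains an enemy adjacent to a site s, it must contain s or a friend adjacent to s. Row sites and spine sites have no adjacent friends. So a chosen peg forces its whole row, and a chosen spine site forces the whole spine.

The set $N_T$ of the site $(Li,-L,2)$ consists of sites of its tooth with y < 0, so S contains one of them. Following the tooth in the direction of increasing y, we find that S contains one of its pegs or reaches the spine. Therefore S contains the spine or the rows of a vertex cover. In both cases $|S|\ge M\tau$.

*Upper bound.* Choose all guards, and the rows and pegs of a minimum vertex cover. On each tooth, choose the sites that precede the first site above a chosen peg.

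An unchosen guarded site has a friendly guard at distance 1.4, and this guard is in its $N_T$. An enemy centroid is that close only at the first unchosen site of a tooth, where the peg is closer still.

An unchosen unguarded site lies on an unchosen row or on the spine. All points at distance less than L from it are sites or guards of the same line. In each pair of these guards the friendly one is nearer. Its nearest centroid is thus a friend at distance at most $T/10+1.4$. At most $2(T/5+4)<T$ enemies lie within that distance.

The chosen set is therefore T-feasible, and

$$M\tau\le\mathrm{OPT}_T\le M\tau+O(NM/T).$$

The two cases for τ differ by a factor Ω(T). □

## 5. Conclusion

For polyhedral norms and the Euclidean plane, a neighborhood of size T saves at most a factor O(T), and one greedy set is within that factor of the optimum for every T. For all other norms in dimension at least three, a second enemy can reduce the number of centroids from n/2 to two. Under $L_p$ with rational $1<p<\infty$ in dimension at least nine, the optimum at T = 2 is NP-hard to approximate even roughly.

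These are worst-case results in fixed dimension. Our constants grow at least exponentially with d, so they give no useful bound for the 62 descriptors used in [3]. They concern the program (1), and not the particular rounding used by CCNN. We leave open the integrality gap in the $L_p$ planes with $p\notin\{1,2,\infty\}$, and whether the hardness results hold in dimension three.
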